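# Approximate Matrix Multiplication over Sliding Windows with Late Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

Space-optimal algorithms for approximate matrix multiplication (AMM) over sliding windows require columns to arrive in timestamp order. We ask how much space is needed when they may arrive in any order. Let $m$ be the total dimension, $N$ the window size, $R$ the range of the squared column norms, and $L\approx\log(NR)$. We give a deterministic algorithm that stores $\tilde O(L/\varepsilon)$ columns, where the tilde hides a power of $\log(L/\varepsilon)$. This nearly equals the space that DS-COD uses on ordered time-based windows, whereas merge-and-reduce stores $O(L^3/\varepsilon)$ columns. We also prove that every deterministic algorithm needs $\Omega(\frac m\varepsilon L\log N)$ bits. This is a factor $\log N$ above the previous bound, and shows that our algorithm is nearly optimal with both sides measured in bits. Randomized algorithms save that factor: for $m\ge L^2$, their complexity is $\tilde\Theta(\frac m\varepsilon L)$ bits.

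## 1 Introduction

AMM summarizes the correlation between two streams of vectors without storing their product. In the sliding window model, only columns generated during the last $N$ time units count. A typical task is to correlate the searches and clicks of the past day.

Yao, Chen and Chen [16] solve this problem with DS-COD. It runs the Co-occurring Directions (COD) sketch and dumps each heavy direction as a timestamped *snapshot*. Its correctness rests on the fact that everything contributing to a snapshot is no newer than its timestamp.

Records collected over a network need not arrive in order. When they do not, one snapshot can mix columns that are about to expire with columns that will stay for a long time. A reordering buffer may be as large as the window. This leads to our question:

*Does the space bound of DS-COD survive when columns arrive late?*

We show that it nearly does, and that under late arrivals it is also a lower bound in machine words. The lower bound of [16] counts bits while its algorithm counts words, which leaves a gap of one word length. Table 1 compares the results.

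**Table 1.** Asymptotic space for time-based windows. Here $m=m_x+m_y$, $L=\lceil\log_2(2NR)\rceil$ and $\lambda=\log_2(L/\varepsilon)$.

| Method | Order | Type | Space |
|---|---|---|---|
| DS-COD [16] | sorted | deterministic | $\frac m\varepsilon\log(\varepsilon NR)$ words |
| Lower bound [16] | sorted | deterministic | $\frac m\varepsilon\log(\varepsilon NR)$ bits |
| Merge-and-reduce (Section 3.3) | any | deterministic | $\frac m\varepsilon L^3$ words |
| hLA-COD (Theorem 1) | any | deterministic | $\frac m\varepsilon L\lambda^6+\frac{L^2}\varepsilon$ words |
| Lower bound (Theorem 3) | any | deterministic | $\frac m\varepsilon L\log N$ bits |
| rLA-COD (Theorem 2) | any | randomized | $\frac{m+L^2}\varepsilon L\lambda^7$ bits |
| Lower bound (Theorem 3) | any | randomized | $\frac m\varepsilon L$ bits |

We make three contributions.

- We design hLA-COD, a deterministic algorithm that tolerates arbitrary delays. The number of columns it stores is nearly linear in $L$ and in $1/\varepsilon$.
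- We prove a deterministic lower bound that includes the word length. It holds even for unit-norm columns.
- We separate deterministic from randomized algorithms. Suppose $\log^2N\le m$ and $m,R\le N^{O(1)}$. Up to powers of $\lambda$, the two complexities are $\frac m\varepsilon\log^2N$ and $\frac m\varepsilon\log N$ bits.

## 2 Related Work

**AMM over sliding windows.** COD [12] extends Frequent Directions [10] to two matrices. Window versions were introduced in [17]. The snapshot technique of [18] led to DS-COD [16] and SO-COD [15], and AeroSketch [19] improved their update time in the same space. These works assume ordered arrival. We know of no treatment of AMM with late arrivals.

**Out-of-order streams and quantiles.** Counts, quantiles and frequent items have been studied in out-of-order windows [2, 5]. Counting there amounts to estimating ranks with relative error. For $n$ items from a universe of size $U$, deterministic summaries use $O(\varepsilon^{-1}\log U\log\varepsilon n)$ words [4] or $O(\varepsilon^{-1}\log^3\varepsilon n)$ items [20]. Comparison-based ones need $\Omega(\varepsilon^{-1}\log^2\varepsilon n)$ items [6]. Gribelyuk, Sawettamalya, Wu and Yu [8] reach nearly one logarithm using randomness.

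We borrow two tools from this literature. Rounding keys with an eagerly filled q-digest [13] is due to Gupta, Singhal and Wu [9]. Our merge schedule and its space allocation adapt the relative and elastic compactors of [3, 8]. We apply them deterministically, to whole matrix sketches that own sets of timestamps.

**Deterministic counting.** Wang [14] proved that approximating $D$ parallel counters over $n\ge3D$ steps needs $\Omega(D\log n)$ bits when every counter must be accurate. A spectral guarantee controls only the Euclidean error of the counters, so we need a lower bound for a weaker requirement. We obtain it by a coupling argument. Information arguments over many time scales also appear in work on the coin problem [1].

## 3 Preliminary

### 3.1 Notations

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. Matrices are stored in factored form.

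An *atom* is a rank-one matrix with an integer key and a weight that is at least its norm. For a list $\mathcal S$ of atoms, $\mathcal S(\tau)$ is the sum of the matrices with key at most $\tau$. The *prefix weight* $\nu_{\mathcal S}(\tau)$ is the sum of their weights.

### 3.2 Problem Setup

Each integer timestamp $t$ carries at most one pair $(x_t,y_t)\in\mathbb R^{m_x}\times\mathbb R^{m_y}$, with both squared norms in $[1,R]$. The pair may be delivered at any time $T\ge t$. At time $T$, the matrices $X_W,Y_W$ consist of the delivered pairs with $t>T-N$. Given $\varepsilon\le1/2$, the goal is an *$\varepsilon$-correlation sketch*, that is, a pair $(A,B)$ with
$$\|X_WY_W^\top-AB^\top\|_2\le\varepsilon\|X_W\|_F\|Y_W\|_F .$$

Cut the timeline into segments of length $N$. Within a segment, number the timestamps from newest to oldest, and use these numbers as keys. A window meets at most two segments, and its columns in each form a prefix of the keys. It therefore suffices to solve the following problem for one segment.

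**Prefix problem.** At most $N$ atoms $xy^\top$, of weights $\lceil\|x\|\|y\|\rceil$, arrive in any order. Their keys lie in $[U]$, where $U$ is the least power of two with $U\ge N$. Given $\tau$, estimate the prefix sum $M(\tau)$ with error proportional to the prefix weight $\mu(\tau)$.

The total weight is at most $2^L$, and $\log_2U\le L$. We fix
$$\alpha=2^{-d}\in(\varepsilon/300,\ \varepsilon/150],\qquad K=3L/\alpha,\qquad h=\lfloor\log_2K\rfloor+1,\qquad \ell=12h^2/\alpha ,$$
with $d$ an integer. Thus $d\le h=O(\lambda)$.

### 3.3 Co-occurring Directions and Snapshots

To *shrink* a matrix of rank $r$, subtract its smallest nonzero singular value $\delta$ from all its nonzero singular values. This is the basic step of COD. It lowers the rank, changes the matrix by $\delta$ in spectral norm, and lowers the nuclear norm by $r\delta$.

We use DS-COD offline, with a growing threshold.

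**Algorithm 1: Dump$(\mathcal S,\eta)$.** Set $C=0$ and $\nu=0$. For each atom of $\mathcal S$, in key order:

1. Add its matrix to $C$ and its weight to $\nu$.
2. If $C$ has rank $\ell$, shrink it.
3. Move every singular component with $\sigma\ge(\nu+\eta)/\ell$ from $C$ to the output. Give it weight $\sigma$ and the current key.

**Lemma 1.** *If $\mathcal S$ has total weight $V$, the output $\mathcal S'$ has $O(\ell\log(2+V/\eta))$ atoms. For every $\tau$,*
$$\nu_{\mathcal S'}(\tau)\le\nu_{\mathcal S}(\tau),\qquad \|\mathcal S(\tau)-\mathcal S'(\tau)\|_2\le 2(\nu_{\mathcal S}(\tau)+\eta)/\ell .$$

The lemma holds for any positive integer $\ell$. Applying it along a binary merge tree, with $\eta=1$ and $\ell=\Theta(L/\varepsilon)$, gives the baseline in Table 1. Lemmas 1–5 are proved in Appendix A.

## 4 Methods

The baseline pays one logarithm for the range of weights, one for the number of lists, and one for the depth of merging. Late-Arrival COD (LA-COD) avoids the last two.

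It rounds keys to a small set of *marks*. Columns arriving at a fixed set of marks can be sketched without any merging. Merges are therefore needed only because new marks appear, and each query depends on few marks.

### 4.1 Algorithm Description

We first describe one *level*. It has a budget $G$ and answers queries of weight up to $G$ with error $O(\alpha G)$. Put $\theta=\alpha G/L$ and $\eta=G/K$.

**Rounding keys.** The level keeps a binary trie of dyadic subintervals of $[U]$, initially just the root. Every node has a load, initially zero. The right endpoints of the leaves are the *marks*.

A key $\tau$ is *live* if the nodes with right endpoint at most $\tau$ have total load at most $G$. Otherwise it is *dead*. The live keys form a shrinking prefix. Trie nodes without live keys, and all atoms at dead keys, are deleted.

An input atom is *accepted* if its key is live on arrival. While some of its weight remains and its key is live, we do the following.

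1. Find the leaf containing the key. Cut off the largest proportional piece of the atom that keeps the load of this leaf at most $\theta$. If the leaf is a single key, take all that remains.
2. Add the weight of the piece to the load. If the mark of the leaf is still live, *forward* the piece, with this mark as its new key.
3. If the leaf has load $\theta$ and is not a single key, split it in half. It keeps its load, and its midpoint becomes a new mark.

**Lemma 2.** *Let $\tau$ be live. Of the input weight with key at most $\tau$, all but at most $\alpha G$ has been forwarded to marks at most $\tau$. In particular, $\mu(\tau)\le2G$. At most $K-1$ marks are at most $\tau$.*

**Trees.** A *tree* sketches pieces forwarded to a fixed set of marks $u_1<\dots<u_r$, with $r\le K$. We use Fenwick's decomposition [7]. Let $b(i)$ be the largest power of two dividing $i$. Node $i$ covers the marks with indices in $(i-b(i),i]$. It stores

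- a matrix $C_i$;
- the weight $q_i$ that it has received;
- the number $\nu_i$, equal to $\eta$ plus the weight that the tree has received at marks at most $u_i$.

A piece is added to $C_i$ for every node covering its mark. Afterwards, each $C_i$ is shrunk until its rank is at most $\ell q_i/\nu_i$. Node $i$ is deleted when $u_i$ dies.

The *export* of the tree is a list of atoms. For each $i$, it has the singular components of $C_i$ at key $u_i$. It also has their negatives at key $u_{i+b(i)}$, if that mark exists and is live.

**Lemma 3.** *A tree stores $O(\ell h^2)$ singular components. If $\mathcal S$ is its input and $\mathcal E$ its export, then for every live $\tau$,*
$$\nu_{\mathcal E}(\tau)\le2h\,\nu_{\mathcal S}(\tau),\qquad \|\mathcal S(\tau)-\mathcal E(\tau)\|_2\le\alpha(\nu_{\mathcal S}(\tau)+\eta).$$

**Groups.** The live marks are partitioned into *groups*. A group holds a tree on its marks and a list of snapshots. Its *start* is its smallest mark. A forwarded piece enters the tree of the group that owns its mark. A new live mark forms a group by itself.

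To *merge* groups, apply Dump$(\cdot,\eta)$ to the union of their lists and exports. The new group receives the resulting list, an empty tree on the union of their live marks, and the smallest of their starts.

**Merge schedule.** Groups sit in tiers $0,\dots,h-1$, and new groups enter tier $0$. Each tier has a binary fraction $z=0.z_1z_2\ldots$, initially zero.

**Algorithm 2: Round$(s)$.** For each tier in increasing order, if it holds more than $2s$ groups:

1. Raise its $z$ to the least multiple of $2^{-s}$ exceeding $z$. Let $b\le s$ be the position of the last nonzero digit of $z$.
2. Keep the $2b$ groups with the smallest starts.
3. Merge the others and pass the result to the next tier. The output of the last tier is discarded.

**Lemma 4.** *Suppose the rounds satisfy $\sum2^{-s}<1$. For every $\tau$, a tier outputs at most half as many groups with start at most $\tau$ as it receives.*

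### 4.2 Hierarchical LA-COD

The algorithm hLA-COD runs levels $j=0,\dots,L$, with budgets $G=2^j$. One level may perform $N^{\Omega(1)}$ rounds, since it may keep creating marks that soon die. A fixed allowance $s$ would then be logarithmic at every level. We avoid this by restarting the levels and varying $s$.

**Phases.** A *phase* of level $j$ ends with the atom that brings the weight accepted by level $j-d$ during the phase above $2^{j+1}$. Levels $j<d$ have a single phase. For bookkeeping, so do the indices $L<j\le L+d$.

The next phase begins with the next atom. All groups of the old phase are merged into one list, which replaces the list saved from the phase before. The tiers and their fractions are reset. One empty group with all live marks enters tier $0$. The trie is not reset.

**Allowances.** Every phase $P$ has a potential $\phi(P)$, which is $1$ above level $L$. At a level $j\le L$, it is the sum of the potentials of the level-$(j+d)$ phases that have shared an atom with $P$ so far. Potentials are updated from the top down when an atom arrives, and are frozen when their phase ends.

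Write $\phi_j$ for the potential of the current phase of level $j$. This level performs a round with
$$s=\lceil\log_2(Z\phi_j/\phi_{j+d})\rceil,\qquad Z=c_0K^3,$$
whenever a group enters tier $0$, level $j+d$ begins a phase, or $\lfloor\log_2\phi_{j+d}\rfloor$ changes. Here $c_0$ is a large absolute constant.

**Lemma 5.** *Within each phase, $\sum2^{-s}<1$. At any time, all levels together hold $O(L\lambda^2)$ groups.*

**Query algorithm.** Given $\tau$, choose the lowest level at which it is live. Add up the atoms with key at most $\tau$ in its saved list and in the lists and exports of its groups. For a window, add the estimates of its two segments and keep the top $\lceil3/\varepsilon\rceil$ singular components.

**Theorem 1.** *For every arrival order and at every time, hLA-COD returns an $\varepsilon$-correlation sketch with $O(1/\varepsilon)$ columns. It is deterministic and stores*
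$$O\Big(\frac m\varepsilon L\lambda^6+\frac{L^2}\varepsilon\Big)$$
*words. Words of $O(\log(mNR/\varepsilon))$ bits suffice for the stored state.*

Appendix B proves the error bound and Appendix C the space bound.

### 4.3 Randomized LA-COD

Long words are needed because a tree may absorb very many light pieces. The variant rLA-COD samples them. A forwarded piece of weight $w<\zeta=\alpha^2G/100$ is kept with probability $w/\zeta$ and rescaled to weight $\zeta$. Heavier pieces are always kept. Stored vectors can then be rounded coarsely.

**Theorem 2.** *For every fixed stream and query time, rLA-COD returns an $\varepsilon$-correlation sketch with probability at least $0.9$. It stores $O\big(\frac{m+L^2}\varepsilon L\lambda^7\big)$ bits.*

The proof is in Appendix D.

## 5 Lower Bound

Late arrivals allow many parts of a window to grow at the same time. Each part acts as a vector of counters. The next lemma shows that deterministic counters need full precision, even if only their root-mean-square error must be small.

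**Lemma 6.** *Suppose a deterministic algorithm reads $n$ vectors from $[-1,1]^D$ and always estimates their sum with Euclidean error at most $n\sqrt D/16$. Then it needs $\Omega(D\log n)$ bits, even if its transitions may depend on the step number.*

The proof, in Appendix E, superposes random signals that change on $\Theta(\log n)$ time scales. A small memory forgets most of them. We then resample the forgotten signals so that their errors point in a common direction, without changing the final state.

**Theorem 3.** *Let $\varepsilon\le1/64$, $\max(m_x,m_y)\ge2$ and $N\ge(\log_2(2R)/\varepsilon)^2$. With late arrivals:*

1. *Every deterministic algorithm that maintains an $\varepsilon$-correlation sketch needs $\Omega(\frac m\varepsilon L\log N)$ bits.*
2. *Every randomized algorithm that succeeds on each query with probability $0.9$ needs $\Omega(\frac m\varepsilon L)$ bits.*

The proof is in Appendix F. The factor $\log N$ does not come from the precision of the input. Each increment of a counter in the hard streams takes only $O(\log N)$ possible values.

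## 6 Conclusion

The space bound of DS-COD for time-based windows extends, up to powers of $\log(L/\varepsilon)$, to arbitrary arrival orders. In this setting deterministic algorithms need that many words, while randomized algorithms need only about that many bits.

The powers of $\lambda$ remain open. They are of lower order when $\log(1/\varepsilon)=L^{o(1)}$, but for much smaller $\varepsilon$ the baseline can be better. We have not optimized the update time or run experiments.

## A Proofs of Lemmas 1–5

**Proof of Lemma 1.** At any point, let $\Delta$ be the sum of the shrink amounts and $\omega$ the weight output so far. Adding an atom raises $\|C\|_*$ by at most its weight. Hence
$$\|C\|_*+\omega+\ell\Delta\le\nu .$$
This gives the bound on prefix weights. The error is at most $\Delta+\|C\|_2\le\nu/\ell+(\nu+\eta)/\ell$.

Each snapshot has weight at least $(\omega+\eta)/\ell$, so it multiplies $\omega+\eta$ by at least $1+1/\ell$. Since $\omega\le V$, the count follows. ∎

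**Proof of Lemma 2.** Every key at most $\tau$ has always been live, so every atom with such a key was placed completely. If one of its pieces has a mark above $\tau$, its node contains $\tau$ and is not a single key. There are at most $L$ such nodes, each with load at most $\theta$. This accounts for weight at most $\alpha G$. The other pieces weigh at most $G$ in total.

A mark at most $\tau$ is either $U$ or the midpoint of a split node. That node either contains $\tau$, or ends before $\tau$ and has load $\theta$. So there are at most $1+L+G/\theta\le K-1$ such marks. ∎

**Proof of Lemma 3.** Nodes have at most $h$ different sizes, and nodes of equal size are disjoint. We have $q_i/\nu_i\le\ln(\nu_i/(\nu_i-q_i))$. Over nodes of one size, these terms sum to at most $\ln((G+\eta)/\eta)=\ln(K+1)$. The total rank is therefore at most $h\ell\ln(K+1)$.

Each piece enters at most $h$ nodes, and $\|C_i\|_*\le q_i$. This gives the bound on prefix weights.

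Fix a node, and let $\nu^*$ be the current value of $\nu_i$. Let $y$ be the cumulative nuclear norm that shrinking has removed from it, so $y\le q_i$ at all times. Every shrink occurs at a rank of at least $\max(1,\ell y/\nu^*)$, with $y$ taken after the shrink. The error of the node is thus at most
$$\int_0^{\nu^*}\frac{dy}{\max(1,\ell y/\nu^*)}=\frac{\nu^*(1+\ln\ell)}\ell .$$

Let $u_p$ be the last mark of the tree that is at most $\tau$. If there is none, the error is zero. Otherwise $\mathcal E(\tau)$ is the sum of the $C_i$ with $i\le p<i+b(i)$. These nodes partition the first $p$ marks, there are at most $h$ of them, and each has $\nu_i\le\nu_{\mathcal S}(\tau)+\eta$. Finally $1+\ln\ell\le12h$, so $h(1+\ln\ell)/\ell\le\alpha$. ∎

**Proof of Lemma 4.** A round raises $z$ by at most $2^{-s}$, so $z<1$ throughout. Step 1 therefore changes $z_b$ from $0$ to $1$, keeps the earlier digits and clears the later ones.

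Let $n$ be the number of groups in the tier with start at most $\tau$. Put
$$\Psi=n-2\sum_{i\le n/2}z_i\ \ge0 .$$
Initially $\Psi=0$. Receiving a group with start at most $\tau$ raises $\Psi$ by at most one. Other arrivals do not change it.

Consider a merge. If $n\le2b$, its output starts after $\tau$. Then $n$ is unchanged and $\Psi$ does not increase. If $n>2b$, then $\Psi\ge2b-2\sum_{i<b}z_i$ before the merge, and $\Psi=2b-2\sum_{i<b}z_i-2$ after it. So each output with start at most $\tau$ lowers $\Psi$ by at least two. ∎

**Proof of Lemma 5.** Fix a level $j\le L$, with budget $G$. Call the phases of level $j+d$ *upper phases*. Apart from its last atom, an upper phase contains weight at most $2G/\alpha$ accepted by level $j$.

*Potentials.* By Lemma 2, a key that is live at level $j-d$ has $\mu\le2\alpha G\le G$, so it is live at level $j$. Hence every completed phase of level $j$ contains weight above $2G$ accepted by level $j$. An upper phase therefore meets at most $1/\alpha+2\le4^d$ phases of level $j$.

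It follows that the sum of all potentials at level $j$ is at most $4^d$ times the sum at level $j+d$. So every potential lies in $[1,4^{L+d}]$.

*Rounds per upper phase.* At most $K$ leaves are stored when an upper phase begins. Any other leaf that splits during it receives its whole load $\theta$ during it. The last atom causes at most $L$ splits. There are thus at most $K+2L/\alpha^2+L$ splits.

The potential of a phase never decreases, so $\lfloor\log_2\phi_{j+d}\rfloor$ changes at most $2(L+d)$ times. Each phase of level $j$ therefore has $O(K^2)$ rounds within one upper phase.

*The sum.* Fix a phase $P$ of level $j$. Let $a_1,a_2,\dots$ be the potentials of the upper phases meeting $P$, each taken at its last moment within $P$. During the $i$-th of them,
$$\phi_{j+d}/\phi_j\le a_i/(a_1+\dots+a_i).$$
These ratios sum to at most $1+\ln\phi(P)=O(K)$. Hence $\sum2^{-s}=O(K^3)/Z<1$ for large $c_0$.

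*Groups.* After a round, each tier holds at most $2s$ groups. Until the next round, $\phi_j$ does not decrease and $\phi_{j+d}$ less than doubles. So level $j$ holds $O\big(h(\log(\phi_j/\phi_{j+d})+\lambda)\big)$ groups. By telescoping,
$$\sum_{j=0}^L\log_2\frac{\phi_j}{\phi_{j+d}}\le\min(d,L+1)\cdot2(L+d)=O(L\lambda).$$
The total is $O(L\lambda^2)$. ∎

## B Proof of Theorem 1

Let $\tau$ be live at level $j$, with budget $G$. We bound the error of this level by $11\alpha G$.

**Rounding.** By Lemma 2, replacing keys by marks costs at most $\alpha G$.

**Forgotten phases.** Suppose there is a previous phase. During it, level $j-d$ accepted weight above $2G$. Since $\mu(\tau)\le2G$, one of those atoms had a key above $\tau$. When it arrived, $\tau$ was live at level $j-d$, so its prefix weight was then at most $2\alpha G$. Forgetting everything before the previous phase thus costs at most $2\alpha G$.

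**One phase.** Call a group *relevant* if its start is at most $\tau$. Other groups contribute neither atoms nor error at $\tau$.

By Lemma 2, tier $0$ receives at most $K$ relevant groups. By Lemmas 4 and 5, tier $i$ receives at most $K/2^i$. Since $2^h>K$, no relevant group is discarded. As this holds for every live key, every live mark has an owner. The phase has at most $2K$ relevant trees and at most $K+1$ merges with relevant output, including the closing merge.

Each piece enters one tree, and the pieces with marks at most $\tau$ weigh at most $G$. By Lemma 3, the trees cause error at most
$$\alpha(G+2K\eta)=3\alpha G .$$

Exporting multiplies prefix weights by at most $2h$. Each piece is exported only once, and Dump never increases prefix weights. Merges out of the same tier descend from disjoint sets of pieces, so their input prefix weights sum to at most $2hG$. The same bound holds for the closing merge. By Lemma 1, all merges together cause error at most
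$$\frac2\ell\big(2h(h+1)G+(K+1)\eta\big)\le\alpha G .$$

One phase therefore costs at most $4\alpha G$. Two phases are kept, so the total is at most $(1+2+8)\alpha G$.

**The chosen level.** Every key is live at level $L$. If the lowest live level is $j>0$, then $\tau$ is dead at level $j-1$, so $\mu(\tau)>G/2$. If $j=0$, then either $\mu(\tau)\ge1=G$, or $\mu(\tau)=0$ and the estimate is exactly zero. The error is thus at most $22\alpha\mu(\tau)$.

Let $w_W$ be the sum of $\|x_t\|\|y_t\|$ over the window. Weights were rounded up by a factor of at most two. So the window estimate $\hat M$ has error at most $44\alpha w_W<\varepsilon w_W/3$.

Since $\|X_WY_W^\top\|_*\le w_W$, Weyl's inequality gives $\sigma_{k+1}(\hat M)\le2\varepsilon w_W/3$ for $k=\lceil3/\varepsilon\rceil$. After truncation the error is at most $\varepsilon w_W$, which is at most $\varepsilon\|X_W\|_F\|Y_W\|_F$ by Cauchy–Schwarz. ∎

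## C Complexity Analysis of hLA-COD

**Space complexity.** The input to a merge has weight at most $2hG$, so its output has $O(\ell h)$ atoms. By Lemma 3, a group holds $O(\ell h^2)=O(\lambda^4/\varepsilon)$ atoms. By Lemma 5, all groups and saved lists hold $O(L\lambda^6/\varepsilon)$ atoms, each taking $O(m)$ words.

The groups of a level partition its live marks. So the trie and all tree counters take $O(K)$ words per level, or $O(L^2/\varepsilon)$ in total.

**Precision.** Loads are multiples of $\alpha/L$. They, the potentials and the fractions $z$ all have $O(L+\lambda)$ bits.

Whenever a matrix is written to memory, round the factors of each singular component $\sigma uv^\top$ toward zero. This increases neither ranks nor nuclear norms nor prefix weights, so the preceding bounds remain valid. The rounding errors add to the final error.

There are $\mathrm{poly}(N,L,1/\varepsilon)$ roundings in a segment. With $O(\log(mNR/\varepsilon))$ bits per number, their total error is at most $\alpha$. Every nonempty prefix has weight at least one, so this fits in the slack between $44\alpha$ and $\varepsilon/3$. ∎

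## D Proof of Theorem 2

Tries, phases and the schedule use the unsampled weights, so they remain deterministic. Trees use the sampled weights.

Within a phase, we *abandon* the keys whose sampled prefix weight exceeds $2G$ and store no matrices for them. This takes $O(K)$ further counters per level. The matrix bounds of Appendices B and C now hold with weight $2G$ in place of $G$, for all keys that are not abandoned.

Fix a query $\tau$ and its level. In one phase, the sampled prefix weight has mean at most $G$ and variance at most $\zeta G$. So $\tau$ is abandoned in that phase with probability at most $\alpha^2/100$.

Over both stored phases, the sampling error has expected squared Frobenius norm at most $\zeta G$. It exceeds $\alpha G$ with probability at most $0.01$. The total failure probability for the two segments is below $0.1$.

If $\tau$ is not abandoned, each phase has at most $2G/\zeta=O(K^2)$ sampled pieces with marks at most $\tau$. Only these pieces change the tree nodes that affect $\tau$. Each list is written once. The total weight of the roundings that affect $\tau$ is therefore $K^{O(1)}G$.

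Round singular vectors toward zero on the grid of spacing $\xi/\sqrt m$, where $\xi=K^{-c}$ for a large constant $c$. This changes an atom by at most $2\xi$ times its weight, so the added error is at most $\alpha G$.

The unit ball contains $O(1/\xi)^m$ grid points, so a vector takes $O(m\lambda)$ bits. Keys, singular values and counters take $O(L+\lambda)$ bits each. This gives the stated space. The error is $O(\alpha G)$, and decreasing $\alpha$ by a constant factor completes the proof. ∎

## E Proof of Lemma 6

Entropies are in nats. We use Marton's inequality [11]: every distribution $\pi$ on $\{\pm1\}^D$ can be coupled with the uniform distribution so that the expected Hamming distance is at most $\sqrt{D\,\mathrm{KL}(\pi\,\|\,\mathrm{unif})/2}$.

Let $J=\lfloor\log_{65}n\rfloor+1$, and put $n_j=65^j$ for $0\le j<J$. Suppose the algorithm has at most $e^S$ states at each step, with $S\le DJ/128$. We derive a contradiction.

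**A random input.** Draw $\omega_1,\dots,\omega_{n-1}$ independently and uniformly from $[0,1]$. At scale $j$, cut $[n]$ after position $t$ whenever $\omega_t\le1/n_j$. The resulting blocks form a forest, whose blocks of scale $0$ are single positions. We write $j(b)$ for the scale of a block $b$.

Give each block an independent uniform label $g_b\in\{\pm1\}^D$, and put
$$v_t=\sum_{b\ni t}g_b .$$
At step $t$, clip each coordinate of $v_t$ to $[-a,a]$, where $a=4\sqrt J$, divide by $a$, and feed the result to the algorithm. Let $\sigma_t$ be the state after this step.

We now fix $\omega$, and call the choice of independent labels the *original experiment*.

**Information.** For a block $b$, let $f_b$ be the sum of the labels of its strict ancestors. Let $\sigma_b^-$ and $\sigma_b^+$ be the states before and after it. If $b$ is the block of scale $j$ containing $t$, define
$$H_j=H(\sigma_t\mid f_b,\sigma_b^-),\qquad I_{j,t}=I(g_b;\sigma_t\mid f_b,\sigma_b^-).$$

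Let $b'$ be the child of $b$ containing $t$. Then
$$H_j-I_{j,t}\ \ge\ H(\sigma_t\mid f_b,g_b,\sigma_b^-,\sigma_{b'}^-)=H_{j-1}.$$
The equality holds because $\sigma_t$ is determined by $f_{b'}$, $\sigma_{b'}^-$ and the labels in the subtree of $b'$. Those labels are independent of all the conditioning variables. Also $I_{0,t}\le H_0$ and $H_{J-1}\le S$, so
$$\sum_jI_{j,t}\le S\qquad\text{for every }t. \tag{1}$$
Write $I_b=I_{j(b),t}$, where $t$ is the last position of $b$.

**Aligning the forgotten labels.** Call $c_b=(f_b,\sigma_b^-,\sigma_b^+)$ the *context* of $b$. Given $c_b$, the labels in the subtree of $b$ are uniform subject to leading from $\sigma_b^-$ to $\sigma_b^+$. They are conditionally independent of all other labels.

The original experiment can therefore be generated from the top down. First draw the boundary states of the top blocks. Then, for each block whose context is known:

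1. Draw $g_b$ from its conditional law given $c_b$.
2. Draw the states between its children from their conditional law given $(c_b,g_b)$.

The *aligned experiment* changes only step 1. Draw independent uniform vectors $\gamma_0,\dots,\gamma_{J-1}\in\{\pm1\}^D$, one for each scale. For a block of scale $j$, take Marton's coupling of the uniform distribution with the law of $g_b$ given $c_b$. Draw $g_b$ from this coupling, conditioned on its uniform component being $\gamma_j$. All other randomness is fresh.

The aligned experiment has three properties.

- Every draw lies in the support of the original conditional law. The generated input therefore really leads to the chosen state $\sigma_n$, and the output $o(\sigma_n)$ must be correct for it. This is where determinism is used.
- The state $\sigma_n$ is independent of all the $\gamma_j$. The context $c_b$ is independent of $(\gamma_0,\dots,\gamma_{j(b)})$.
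- A path down the forest uses each $\gamma_j$ once. Its contexts and labels therefore have their original joint law. In particular, each $v_t$ has its original law.

**The aligned sum is biased.** For a block $b$ of scale $j$, write
$$\sum_{t\in b}v_t=|b|f_b+|b|g_b+r_b,\qquad r_b=\sum_{b'}|b'|g_{b'},\qquad Q_b=\sum_{b'}|b'|^2,$$
where $b'$ ranges over the strict descendants of $b$. We correlate each of the three terms with $\gamma_j$.

First, $\mathbb E\langle\gamma_j,f_b\rangle=0$ by independence.

Second, in the original experiment $g_b$ is uniform given $(f_b,\sigma_b^-)$. So the expected divergence of its law given $c_b$ from the uniform law is $I_b$. Marton's and Jensen's inequalities give
$$\mathbb E\langle\gamma_j,g_b\rangle\ge D-\sqrt{2DI_b}.$$

Third, given $(\gamma_j,c_b,g_b)$, each individual descendant label has its original conditional law given $(c_b,g_b)$. Writing $\mathbb E_0$ for the original experiment, Cauchy–Schwarz gives
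$$\mathbb E\langle\gamma_j,r_b\rangle=\mathbb E\big\langle\gamma_j,\mathbb E_0[r_b\mid c_b,g_b]\big\rangle\ge-\sqrt{D\,\mathbb E_0\|r_b\|^2}=-D\sqrt{Q_b}.$$

Put $\Gamma=\sum_j\gamma_j$. Summing over all blocks,
$$\mathbb E\Big\langle\Gamma,\sum_tv_t\Big\rangle\ge nDJ-\sum_b|b|\sqrt{2DI_b}-D\sum_b\sqrt{Q_b}. \tag{2}$$

**Averaging over the cuts.** At scale $j$, the expected number of blocks is at most $2n/n_j$, and
$$\mathbb E_\omega\sum_{j(b)=j}|b|^2=\sum_{t,t'}(1-1/n_j)^{|t-t'|}\le2nn_j .$$

The quantity $I_{j,t}$ depends only on $\omega_1,\dots,\omega_{t-1}$. It is thus independent of whether there is a cut after $t$. By (1) and $n_j\le n$,
$$\mathbb E_\omega\sum_bn_{j(b)}I_b=\sum_j\Big(\sum_{t<n}\mathbb E_\omega I_{j,t}+n_j\,\mathbb E_\omega I_{j,n}\Big)\le2nS .$$

Apply Cauchy–Schwarz with weights $n_{j(b)}$, and use $\sum_{i<j}n_i\le n_j/64$. We obtain
$$\mathbb E_\omega\sum_b|b|\sqrt{2DI_b}\le\sqrt{2D\cdot2nJ\cdot2nS}\le\frac{nDJ}4,\qquad \mathbb E_\omega\sum_b\sqrt{Q_b}\le\sqrt{2nJ\cdot\frac{2nJ}{64}}=\frac{nJ}4 .$$
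So for some $\omega$, the left side of (2) is at least $nDJ/2$.

**The contradiction.** A coordinate $v$ of $v_t$ is a sum of $J$ independent signs, so $\mathbb Ev^4\le3J^2$. Clipping changes it by at most $v^2/(4a)$, whose $L^2$ norm is at most $\sqrt{3J}/16$. Together with the guarantee of the algorithm, this gives
$$\Big(\mathbb E\Big\|\sum_tv_t-a\,o(\sigma_n)\Big\|^2\Big)^{1/2}\le n\sqrt{DJ}\Big(\frac14+\frac{\sqrt3}{16}\Big).$$

The vector $\Gamma$ is centered and independent of $\sigma_n$, and $\mathbb E\|\Gamma\|^2=DJ$. By Cauchy–Schwarz, the left side of (2) is at most $(1/4+\sqrt3/16)\,nDJ<nDJ/2$. This is a contradiction, so $S>DJ/128$. ∎

## F Proof of Theorem 3

By symmetry assume $m_x\ge m_y$, and put $p=m_x-1$. For $v\in[-1,1]^p$, define the unit vector
$$x(v)=\Big(v/\sqrt p,\ \sqrt{1-\|v\|^2/p}\Big).$$
Let
$$R'=2^{\lfloor\log_2R\rfloor},\qquad n=\lfloor N^{1/4}\rfloor,\qquad E=\lfloor\log_2(nR')\rfloor,\qquad c=\lfloor1/(64\varepsilon)\rfloor .$$

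As in the lower bound of [16], we use geometrically growing weights. For each $i=0,\dots,E-1$, reserve $c$ intervals of timestamps, called *cells of class $i$*. All cells are disjoint, and higher classes are older. Put $D=cEp=\Omega(mL/\varepsilon)$.

View a vector in $[-1,1]^D$ as one vector $v\in[-1,1]^p$ per cell. To process it, deliver to each cell of class $i$ exactly $2^i/w$ copies of
$$\big(\sqrt w\,x(v),\ \sqrt w\,e_1\big),\qquad w=\min(2^i,R'),$$
using fresh timestamps of that cell.

Processing $n$ vectors uses at most $nc(E+2^E/R')$ timestamps. This is at most $N/4$ by the assumption on $N$. So the cells fit in $[1,N/2]$, and all columns can be delivered, at most one per time unit, during $(N/2,N]$.

Starting from the memory state at time $N$, advance the clock without further arrivals. Query the window whenever it begins at a cell boundary.

At either boundary of a cell of class $i$, we have $\|X_W\|_F\|Y_W\|_F\le nc2^{i+1}$. Subtracting the two answers recovers the matrix of the cell with error at most
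$$4\varepsilon nc2^i\le n2^i/16 .$$
Its first column gives the sum of the cell's vectors $v$ with error at most $n\sqrt p/16$. Over all cells, the Euclidean error is at most $n\sqrt D/16$. By Lemma 6, a deterministic algorithm needs $\Omega(D\log n)=\Omega(\frac m\varepsilon L\log N)$ bits.

For the randomized bound, keep the same cells and process a single uniform vector in $\{\pm1\}^D$. For each cell, both answers are correct with probability at least $0.8$. In that case, taking signs recovers all but a $1/256$ fraction of its coordinates. The average error probability per coordinate is below $0.21$. Fano's inequality, summed over the $D$ independent coordinates, shows that the memory has $\Omega(D)$ bits. ∎
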